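# Quantitative Propagation of Chaos in Mean-Field NNs: An Exact Condition and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Glasgow and Bruna [5] gave sufficient conditions for polynomial growth of the linear system that governs finite-width fluctuations in two-layer networks. They asked for necessary conditions, and for the correct rate of propagation of chaos. We show that the worst-case growth of this system over all interaction kernels is given exactly by a family of single-neuron Riccati inequalities. For matrix-valued local Hessians, exactness holds after replicating coordinates. We then treat networks in which a single neuron amplifies perturbations by at most $K\le T$ up to time $T$. Their worst-case squared error at width $m$ is $\exp(K^{1/5}T^{4/5})/m$, up to the dimension and to factors of $\log K$ in the exponent. For fixed $K$ the exponent is $\Theta(T^{4/5})$. We also strengthen the Volterra estimate of [5].

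## 1 Introduction

Let $\mathcal D$ be a distribution of pairs $(x,y)\in\mathbb R^d\times\mathbb R$, and view $\phi(w):=\sigma(w^\top x)$ as an element of $L^2(\mathcal D)$. A network with neuron distribution $\rho$ computes $f_\rho:=\mathbb E_{w\sim\rho}\phi(w)$. Under gradient flow on $\frac12\|f_\rho-y\|^2$, each neuron obeys

$$\dot w=-\nabla\phi(w)^*(f_{\rho_t}-y).\tag{1.1}$$

We write $\rho_t^{\rm MF}$ for the solution started at $\rho_0$, and $\xi_t(w)$ for its characteristics. The width-$m$ network $\hat\rho^m_t$, with characteristics $\hat\xi_t$, starts at the empirical measure of independent samples $w_1,\dots,w_m\sim\rho_0$. Propagation of chaos (PoC) concerns the size of

$$\mathrm{Err}_m(T):=\sup_{t\le T}\|f_{\hat\rho_t^m}-f_{\rho_t^{\rm MF}}\|^2 .$$

We call an instance $(\rho_0,\sigma,\mathcal D)$ *regular* if $\sigma\in C^3$ and each of the following is at most a constant $C_{\rm reg}$:

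$$\|\sigma'\|_\infty,\quad\|\sigma''\|_\infty,\quad\|\sigma'''\|_\infty,\quad \sup_{|v|=1}\mathbb E(v^\top x)^6,\quad \mathbb Ey^2,\quad\mathbb E_{w\sim\rho_0}\|\phi(w)\|^2 .$$

In that case $\nabla\phi$ and $\nabla^2\phi$ are bounded and Lipschitz, with constants depending only on $C_{\rm reg}$.

**Question 1** ([5, Question 1 and Q3.3]). *What is the smallest $\mathcal F$ for which $\mathrm{Err}_m(T)\lesssim\mathcal F/m$? In particular, what is it if we know only that individual neurons are stable?*

**Notation.** We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for $L^2$ and operator norms. The norm $\|\cdot\|_\infty$ of a field of vectors or matrices is an essential supremum over neurons. Constants $c,C>0$ may change between lines. Differential equations and inequalities hold almost everywhere.

### 1.1 The Linearized System

Put $r_t:=f_{\rho_t^{\rm MF}}-y$ and $G_t(w):=\nabla\phi(\xi_t(w))$. The local and interaction Hessians of [7] are

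$$D_t(w):=-\langle r_t,\nabla^2\phi(\xi_t(w))\rangle,\qquad H_t(w,w'):=G_t(w)^*G_t(w').$$

To first order, a displacement $\Delta_t$ of the neurons satisfies

$$\dot\Delta_t=D_t\Delta_t-H_t\Delta_t,\qquad (H_t\Delta)(w):=\mathbb E_{w'}H_t(w,w')\Delta(w').\tag{$\star$}$$

Following [5], we also study $(\star)$ on $L^2(\mathcal X,\rho;\mathbb R^d)$ for an arbitrary probability space, with $D_t(w)$ any bounded measurable field of matrices. A measurable kernel $H$ is *admissible* if each $H_t$ is a positive semidefinite (PSD) operator and $\|H_t(w,w')\|\le1$. The kernel of a regular network is admissible after time is rescaled by a constant.

Let $\Psi_{t,s}$ be the propagator of $(\star)$, and let $J_{t,s}(w)$ be that of $\dot v=D_t(w)v$. Set

$$J_{\max}(T):=\sup_{0\le s\le t\le T}\|J_{t,s}\|_\infty .$$

**Question 2** ([5, Question 2]). *Which conditions are sufficient for a polynomial bound on $\|\Psi_{t,s}\|$, and are they necessary?*

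### 1.2 Earlier Results

Grönwall's inequality gives $\mathcal F=e^{O(T)}$; see for example [9]. Glasgow, Wu and Bruna [7] obtain a polynomial $\mathcal F$ from a bound on $J_{\max}$ together with local strong convexity, incoherence and symmetry assumptions.

Our starting point is [5], which has three kinds of results. Its Proposition 2 is a Volterra estimate that bounds $\Psi$ under incoherence conditions. Its Section 3 gives upper bounds from diagonal Lyapunov metrics. Its Proposition 7 gives $2\times2$ systems with $J_{\max}\le e$ whose propagators grow like $\exp(ct^{1-a})$, for each $0\le a<1$. That paper does not show that its conditions are necessary, or that its counterexamples come from networks.

Another line of work assumes that the loss decays. Glasgow and Bruna [6] prove uniform-in-time PoC when the square root of the excess loss is integrable. Wang and Yang [12] find the sharp logarithmic rates under slower polynomial decay. In their matching example $J_{\max}$ itself grows stretched-exponentially, so it does not address the second part of Question 1.

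### 1.3 Contributions and Outline

**An exact condition: Question 2.** Fix $T$ and define

$$\Lambda(D):=\sup\{\|\Psi_{T,0}\|:\ H\text{ admissible}\}.$$

A *certificate* for $D$ consists of measurable scalars $\mu_t(w)$, bounded above and away from zero, and bounded measurable symmetric matrices $M_t(w)$, uniformly Lipschitz in $t$, such that

$$\dot M_t+D_t^\top M_t+M_tD_t+\frac{(M_t-\bar\mu_tI)^2}{2\mu_t}\preceq0,\qquad M_T\succeq I,\qquad \bar\mu_t:=\mathbb E_w\mu_t(w).\tag{1.2}$$

This is one $d\times d$ inequality per neuron, and different neurons are coupled only through the number $\bar\mu_t$. Let $\mathcal R(D)$ be the infimum of $\|M_0\|_\infty$ over all certificates. We write $D\otimes I_k$ for $D$ acting on each column of a $d\times k$ matrix. This replication changes neither $\|D_t(w)\|$ nor $\|J_{t,s}(w)\|$.

**Theorem 1.** *For every bounded measurable $D$,*

$$\Lambda(D)^2\le\mathcal R(D)=\Lambda(D\otimes I_d)^2 .$$

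*If the matrices $D_t(w)$ are diagonal, in particular if $d=1$, then $\Lambda(D)^2=\mathcal R(D)$. The suprema are unchanged if each $H_t$ is required to have rank at most one.*

The theorem applies on every interval $[s,t]$. Polynomially bounded certificates are therefore necessary and sufficient for a polynomial bound valid for all admissible $H$, with replication allowed in the non-diagonal case. In this worst-case sense, restricting to metrics that are diagonal in the neurons, as in [5, Section 3.2], loses nothing.

**Sharp rates: Question 1.**

**Theorem 2.**

1. *Let $T\ge1$ and $K\ge e$. Every regular instance with $J_{\max}(T)\le K$ satisfies, for all $m\geq 1$,*
$$\mathbb E\,\mathrm{Err}_m(T)\le\frac dm\exp\!\big(CK^{1/5}T^{4/5}\log^{2/5}K\big),$$
*where $C$ depends only on $C_{\rm reg}$.*

2. *There are absolute constants $c,T_0,C_{\rm reg}$ with the following property. For all $T\ge T_0$ and $e\le K\le T$, there is a regular instance with $d=2$ and $J_{\max}(T)\le K$ such that, for every $m\ge1$, with probability at least $3/16$,*
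$$\mathrm{Err}_m(T)\ge\min\Big\{cT^{-4},\ \frac1m\exp\!\Big(\frac{cK^{1/5}T^{4/5}}{\log K}\Big)\Big\}.$$

So a bounded $J_{\max}$ alone extends PoC from times of order $\log m$ to times of order $(\log m)^{5/4}$. Any bound $J_{\max}\le T^{1-c}$ improves the Grönwall exponent by a power of $T$. The bound $J_{\max}\le T$ improves it by at most a factor of order $\log T$. The proof also shows that no regular network realizes the growth in [5, Proposition 7] when $a<1/5$.

Theorem 2 concerns the unprojected flow (1.1). The instance in part 2 depends on $(T,K)$, and it uses a specially constructed activation and an atomic $\rho_0$. As in the definition above, $J_{\max}$ is taken over neurons drawn from $\rho_0$.

Section 2 strengthens the Volterra estimate of [5], which remains useful when $H$ is known. Section 3 proves Theorem 1. Sections 4 and 5 prove the two parts of Theorem 2.

## 2 Sufficient Conditions: A One-Sided Volterra Bound

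Consider, in a Hilbert space, the equation

$$X_t=a_t-\int_0^tC(t,s)X_s\,ds,\qquad t\le T,$$

where $a$ is absolutely continuous and $C$ is Lipschitz in $t$. Assume that $B_t:=C(t,t)$ satisfies $0\preceq B_t\preceq I$, and that $\partial_tC(t,s)=B_t^{1/2}A(t,s)B_s^{1/2}$ with $A$ bounded. We use the classical combination of passivity and exponential weighting [4].

**Proposition 3.** *Let $\gamma_t\ge0$ be integrable and let $\Gamma_t:=\int_0^t\gamma$. Suppose that every square-integrable $Y$ satisfies*

$$-\int_0^T\!\!\int_0^te^{\Gamma_s-\Gamma_t}\langle Y_t,A(t,s)Y_s\rangle\,ds\,dt\le\int_0^T(1+\gamma_t)\|Y_t\|^2dt.\tag{2.1}$$

*Then $\|X_t\|\le e^{\Gamma_t}\|a_0\|+\int_0^te^{\Gamma_t-\Gamma_s}\|\dot a_s\|ds$.*

*Proof.* Put $Z_t=e^{-\Gamma_t}X_t$ and $Y_t=B_t^{1/2}Z_t$. Since $\|Y_t\|\le\|Z_t\|$,

$$\tfrac12\tfrac d{dt}\|Z_t\|^2\le-(1+\gamma_t)\|Y_t\|^2-\int_0^te^{\Gamma_s-\Gamma_t}\langle Y_t,A(t,s)Y_s\rangle ds+e^{-\Gamma_t}\|Z_t\|\|\dot a_t\|.$$

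Integrate, and apply (2.1) to $Y\mathbf 1_{[0,t]}$. This gives

$$\|Z_t\|^2\le\|a_0\|^2+2\int_0^te^{-\Gamma_s}\|Z_s\|\|\dot a_s\|ds.$$

The square root of the right side has derivative at most $e^{-\Gamma_t}\|\dot a_t\|$, and the claim follows. ∎

This contains [5, Proposition 2]. That result assumes $\int_0^t\|A(t,s)^*v\|ds\le\alpha_L(t)$ and $\int_t^\infty\|A(u,t)v\|du\le\alpha_R(t)$ for unit vectors $v$. Its growth rate is $\beta=(\alpha_L+\alpha_R-2)_+$. The inequality $2|\langle u,Av\rangle|\le\|u\|\|A^*u\|+\|v\|\|Av\|$ of [5, Claim 3] then gives (2.1) with $\gamma=\beta/2$.

The gain can be large. Suppose $\|A(t,s)\|\le k(t-s)$, with $k$ bounded. By Young's inequality, (2.1) holds for every constant $\gamma\ge0$ with $\hat k(\gamma)\le1+\gamma$, where $\hat k$ is the Laplace transform. For $k\equiv\varepsilon$ we obtain growth $e^{\varepsilon T}$. The estimate of [5], even with its integrals stopped at $T$, gives $e^{\Theta(\varepsilon T^2)}$ once $\varepsilon T\ge3$.

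When $\int k>1$, the root $\gamma$ of $\hat k(\gamma)=1+\gamma$ is the best possible rate. Indeed, the scalar example $B=1$, $A=-k$, $a\equiv1$ has $\hat X(\lambda)=(\lambda+1-\hat k(\lambda))^{-1}$, which diverges as $\lambda\downarrow\gamma$.

## 3 An Exact Lyapunov Formula

Our argument belongs to the tradition of lossless S-procedures in robust control [8]. Enlarging a system to make diagonal scalings exact is also known there (see [2]), as are finite-horizon Riccati inequalities as sufficient conditions [10]. The scalar case of Claim 7 resembles the square-root argument for positive systems in [11]. The point specific to our problem is that the admissible kernels, which act without memory, are described exactly by pointwise quadratic constraints.

### 3.1 Reduction to a Control Problem

**Lemma 4.** *Let $\Delta,Y\in L^2(\rho)$. There is an admissible kernel with $H\Delta=Y$ if and only if*

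$$\|Y\|_\infty^2\le\langle Y,\Delta\rangle.\tag{3.1}$$

*The kernel can be taken of rank at most one.*

*Proof.* If $Y=H\Delta$, then for all $V\in L^2$,

$$\langle V,Y\rangle^2\le\langle V,HV\rangle\langle\Delta,H\Delta\rangle\le\|V\|_{L^1}^2\langle Y,\Delta\rangle .$$

This gives (3.1) by duality. Conversely, take $H(w,w')=Y(w)\otimes Y(w')/\langle Y,\Delta\rangle$, or $H=0$ if $Y=0$. ∎

A *$k$-path* is a pair of $\mathbb R^{d\times k}$-valued fields $(\Delta,Y)$ with $\Delta_0\in L^2(\rho)$, $Y\in L^2(dt\otimes\rho)$ and $\dot\Delta=D\Delta-Y$. Its *slack* is

$$g(t,w):=\langle Y_t,\Delta_t\rangle-|Y_t(w)|^2\ \in L^1(dt\otimes\rho).$$

The path is *feasible* if $g\ge0$. By Lemma 4, $\Lambda_k:=\Lambda(D\otimes I_k)$ is the supremum of $\|\Delta_T\|$ over feasible $k$-paths with $\|\Delta_0\|\le1$, and rank-one kernels suffice.

Let $b$ be a bound on $\|D_t(w)\|$, so that $\Lambda_\infty:=\sup_k\Lambda_k\le e^{bT}$. Theorem 1 follows from the next three claims.

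### 3.2 Proof of Theorem 1

**Claim 5.** $\Lambda_\infty^2\le\mathcal R(D)$.

*Proof.* Take a certificate and a feasible path, and put $V=(M-\bar\mu I)\Delta$. Then

$$\begin{aligned}\frac d{dt}\langle\Delta,M\Delta\rangle&\le-\mathbb E_w\frac{|V|^2}{2\mu}-2\langle V,Y\rangle-2\bar\mu\langle Y,\Delta\rangle\\&\le2\mathbb E_w\mu|Y|^2-2\bar\mu\langle Y,\Delta\rangle=-2\mathbb E_w\mu g\le0 .\end{aligned}$$

Hence $\|\Delta_T\|^2\le\|M_0\|_\infty\|\Delta_0\|^2$. ∎

**Claim 6.** $\mathcal R(D)\le\Lambda_\infty^2$.

*Proof.* Let $\mathcal C\subset\mathbb R\times L^1$ consist of the pairs $(\alpha,g')$ such that $\alpha\le\|\Delta_T\|^2$ and $g'\le g$ for some path with $\|\Delta_0\|\le1$. The path may have any number of columns and need not be feasible.

The set $\mathcal C$ is convex. To see this, multiply two paths by $\sqrt\theta$ and $\sqrt{1-\theta}$ and place their columns side by side. This takes the corresponding convex combination of $\|\Delta_0\|^2$, $\|\Delta_T\|^2$ and $g$. Now fix $\ell>\Lambda_\infty^2$.

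*Step 1: $(\ell,0)$ is not in the closure of $\mathcal C$.* Take a path with $\|\Delta_0\|\le1$ and set $\eta_t=\mathbb E_w\max(-g(t,w),0)$. Since $\langle Y_t,\Delta_t\rangle\ge-\eta_t$, we have $\|\Delta_t\|^2\le e^{2bT}(1+2\int\eta)$.

At each time we repair $Y$ as follows. Let $a=\langle Y,\Delta\rangle_+^{1/2}$, and let $Y'(w)$ be the projection of $Y(w)$ onto the ball of radius $a$. Since $(|Y|-a)_+^2\le(|Y|^2-a^2)_+\le\max(-g,0)$, we have $\|Y-Y'\|\le\sqrt\eta$.

Put $\delta=\|\Delta\|\sqrt\eta$ and $Y''=\theta Y'$, where $\theta=(1-\delta/a^2)_+$, or $\theta=0$ if $a=0$. When $\theta>0$ we have $\langle Y',\Delta\rangle\ge a^2-\delta=\theta a^2$, so

$$\|Y''\|_\infty^2\le\theta^2a^2\le\langle Y'',\Delta\rangle .$$

Thus $Y''$ always satisfies (3.1). Moreover, $\|Y'-Y''\|\le(1-\theta)a\le\sqrt\delta$.

By Lemma 4, $\dot\Delta=(D-H)\Delta+(Y''-Y)$ for an admissible $H$. Duhamel's formula gives

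$$\|\Delta_T\|\le\Lambda_\infty+e^{bT}\int_0^T\big(\eta_t^{1/2}+\|\Delta_t\|^{1/2}\eta_t^{1/4}\big)dt .$$

The integral tends to zero with $\int\eta$, uniformly in the number of columns. Since $g'\le g$ implies $\int\eta\le\|g'\|_{L^1}$, Step 1 follows.

*Step 2: multipliers.* By the Hahn–Banach theorem there are $c\in\mathbb R$ and $\mu\in L^\infty$ with

$$\sup_{(\alpha,g')\in\mathcal C}\Big(c\alpha+2\int_0^T\mathbb E_w\mu g'\,dt\Big)<c\ell .$$

The set $\mathcal C$ is closed under decreasing either coordinate, so $c\geq 0$ and $\mu\ge0$. It contains $(0,0)$, so $c>0$, and we normalize $c=1$. By homogeneity, every path satisfies

$$\|\Delta_T\|^2+2\int_0^T\mathbb E_w\mu g\,dt\le\ell\|\Delta_0\|^2 .$$

Differentiating $e^{-2bt}\|\Delta_t\|^2$ shows that $2\int e^{-2bt}\langle Y_t,\Delta_t\rangle dt\le\|\Delta_0\|^2$. Fix $\varepsilon>0$, replace $\mu$ by $\mu+\varepsilon e^{-2bt}$, and put $\varepsilon'=2\varepsilon e^{-2bT}$. Every path then satisfies

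$$\|\Delta_T\|^2+2\int_0^T\big(\bar\mu_t\langle Y_t,\Delta_t\rangle-\mathbb E_w\mu_t|Y_t|^2\big)dt\le(\ell+\varepsilon)\|\Delta_0\|^2-\varepsilon'\int_0^T\|Y_t\|^2dt.\tag{3.2}$$

*Step 3: decoupling.* For $v\in\mathbb R^d$ and $u\in L^2([s,T];\mathbb R^d)$, solve $\dot z=D_t(w)z-u$ with $z_s=v$. Define

$$Q^s_w(v,u):=|z_T|^2+2\int_s^T\big(\bar\mu_t\,u_t^\top z_t-\mu_t(w)|u_t|^2\big)dt .$$

Apply (3.2) to $\Delta_0=v\mathbf 1_E$ and $Y=u\mathbf 1_E$, for all measurable $E\subset\mathcal X$ and all $(v,u)$ in a countable dense set. By continuity, for almost every $w$ and all $(v,u)$,

$$Q_w^0(v,u)\le(\ell+\varepsilon)|v|^2-\varepsilon'\|u\|^2.\tag{3.3}$$

Extending $u$ by zero to $[0,s]$ gives $Q^s_w(0,u)\le-\varepsilon'\|u\|^2$. Expanding the quadratic form, we get

$$Q^s_w(v,u)\le C|v|^2+C|v|\|u\|-\varepsilon'\|u\|^2\le C'|v|^2,$$

uniformly in $s$ and $w$. Also $Q_w^s(v,0)\ge0$.

Now solve (1.2) with equality, backwards from $M_T=I$. As long as the solution exists on $[s,T]$, differentiating $z^\top Mz$ gives

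$$Q_w^s(v,u)=v^\top M_sv-\int_s^T2\mu_t\Big|u_t+\frac{(M_t-\bar\mu_tI)z_t}{2\mu_t}\Big|^2dt .$$

A linear feedback makes the integral vanish. Therefore $v^\top M_sv=\max_uQ^s_w(v,u)\in[0,C'|v|^2]$, and the solution cannot blow up. It exists on $[0,T]$, is uniformly bounded and Lipschitz in $t$, and is measurable in $w$. Thus $(M,\mu)$ is a certificate, and (3.3) gives $\|M_0\|_\infty\le\ell+\varepsilon$. ∎

**Claim 7.** $\Lambda_\infty=\Lambda_d$. *If the matrices $D_t(w)$ are diagonal, then $\Lambda_\infty=\Lambda_1$.*

*Proof.* Take a feasible path. Append the $d$ columns $\varepsilon J_{t,0}(w)$ to $\Delta$, and $d$ zero columns to $Y$. The path remains feasible, and now $\Sigma:=\Delta\Delta^\top\succeq\varepsilon^2e^{-2bT}I$. The field $Y$ is bounded by (3.1), so $F:=Y\Delta^\top\Sigma^{-1}$ is bounded. We have

$$\dot\Sigma=(D-F)\Sigma+\Sigma(D-F)^\top .$$

Define a $d$-path by $\tilde\Delta_0=\Sigma_0^{1/2}$ and $\tilde Y=F\tilde\Delta$. Then $\tilde\Delta\tilde\Delta^\top$ solves the same linear equation as $\Sigma$, so the two are equal. At each $(t,w)$ it follows that

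$$|\tilde\Delta|=|\Delta|,\qquad\operatorname{tr}\tilde Y\tilde\Delta^\top=\operatorname{tr}Y\Delta^\top,\qquad|\tilde Y|^2=\operatorname{tr}\big(Y\Delta^\top\Sigma^{-1}\Delta Y^\top\big)\le|Y|^2 .$$

The inequality holds because $\Delta^\top\Sigma^{-1}\Delta$ is an orthogonal projection. So the new path is feasible and has the same endpoint norms. Letting $\varepsilon\to0$ proves the first statement.

If $D$ is diagonal, each row of $\Delta$ solves its own scalar system. Applying the same construction with $d=1$ to each row produces a single column. ∎

### 3.3 An Explicit Bound and an Example

**Corollary 8.** *Let $P_t(w)$ be positive definite and uniformly Lipschitz in $t$, with $P$ and $P^{-1}$ bounded. Suppose $\dot P+D^\top P+PD\preceq2\lambda_tP$ for a bounded function $\lambda_t$. Then*

$$\Lambda(D)\le\sqrt{\|P_0\|_\infty\|P_T^{-1}\|_\infty}\ \exp\int_0^T\Big(\lambda_t+\tfrac14\mathbb E_w\|P_t+P_t^{-1}-2I\|\Big)dt .$$

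*Proof.* Let $\kappa=\varepsilon+\|P+P^{-1}-2I\|$ and $\bar\kappa=\mathbb E_w\kappa$. Put $c_t=\|P_T^{-1}\|_\infty\exp\int_t^T(2\lambda+\bar\kappa/2)$, and take $M=cP$ and $\mu=c\kappa/\bar\kappa$. Since $(P-I)^2\preceq\kappa P$, the quadratic term in (1.2) is at most $\bar\kappa M/2$. So $(M,\mu)$ is a certificate. Let $\varepsilon\to0$. ∎

For scalar $P=e^{-2r}$, the last term is $\mathbb E_w\sinh^2r_t(w)$. This gives a bound of the form [5, (3.14)] for every admissible kernel, with no delocalization hypothesis and no remainder term.

**Example.** Take $n$ equally weighted scalar neurons $i=0,\dots,n-1$, with $D_t(i)=\mathbf 1(i\le t<i+1)$ and $T=n$. For the constant kernel, [5, Section 2.3] shows $\|\Psi_{T,0}\|=O(n^2)$, while Grönwall gives $e^n$. We claim that

$$\Lambda(D)=e^{\Theta(\sqrt n)}.$$

Let $\tau=\lceil\sqrt{6n}\rceil$. For the upper bound, let $r_t(i)$ rise linearly from $0$ to $1$ on $[i,i+1]$, return linearly to $0$ over the next $\tau$ units of time, and vanish otherwise. Corollary 8 with $\lambda=1/\tau$ gives $\log\Lambda\le1+n/\tau+O(\tau)$.

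For the lower bound, divide both time and the neurons into consecutive blocks of length $\tau$. Let $\chi_k$ be the $L^2$-normalized indicator of neuron block $k$, and start from $\chi_0$. During an even time block $k$, take $H=0$, which multiplies $\chi_k$ by $e$. During block $k+1$, follow a multiple of

$$\Delta(s)=e^{-s/(2\tau)}\Big(\cos\frac{\pi s}{2\tau}\,\chi_k+\sin\frac{\pi s}{2\tau}\,\chi_{k+2}\Big),\qquad0\le s\le\tau .$$

Here $D\Delta=0$, so $Y=-\dot\Delta$. The path is feasible because

$$\|Y\|_\infty^2\le\frac n\tau\cdot\frac{1+\pi^2}{4\tau^2}\|\Delta\|^2\le\frac{\|\Delta\|^2}{2\tau}=\langle Y,\Delta\rangle .$$

Each pair of blocks gains a factor $e^{1/2}$, which proves the claim.

## 4 Upper Bounds for Networks

The local Hessians of a network cannot vary freely, because neurons move only by decreasing the loss. We first show that slow variation and a bound on $J_{\max}$ together control $\Psi$. We then pass from $\Psi$ to finite width.

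### 4.1 Slowly Varying Local Hessians

**Lemma 9.** *Let $H$ be admissible and let $J_{\max}(T)\le K$. Suppose that throughout $[s,t]\subset[0,T]$ we have $D(w)\preceq\lambda I$ for all $w$ outside a fixed set $E$ of measure $p$, where $\lambda\ge0$. Then*

$$\|\Psi_{t,s}\|\le Ke^{(\lambda+Kp)(t-s)}.$$

*Proof.* Let $\Delta$ solve $(\star)$. Put $Y=H\Delta$ and $a=\langle Y,\Delta\rangle^{1/2}$, so that $\|Y\|_\infty\le a$ by Lemma 4. Duhamel's formula gives

$$\|\Delta_u\mathbf 1_E\|\le b_u:=K\|\Delta_s\mathbf 1_E\|+K\sqrt p\int_s^ua .$$

On the complement of $E$,

$$\tfrac12\tfrac d{du}\|\Delta\mathbf 1_{E^c}\|^2\le\lambda\|\Delta\mathbf 1_{E^c}\|^2-a^2+\langle Y,\Delta\mathbf 1_E\rangle\le\lambda\|\Delta\mathbf 1_{E^c}\|^2-a^2+\sqrt p\,ab .$$

Hence $V:=\|\Delta\mathbf 1_{E^c}\|^2+b^2/K$ satisfies

$$\tfrac12\dot V\le\lambda V-a^2+2\sqrt p\,ab\le\lambda V+pb^2\le(\lambda+Kp)V.$$

Since $K\ge1$, we have $V_s\le K\|\Delta_s\|^2$ and $\|\Delta_t\|^2\le KV_t$. ∎

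The next lemma uses logarithmic convexity, in the manner of Agmon and Nirenberg [1].

**Lemma 10.** *Let $D_t$ be an absolutely continuous family of symmetric matrices on an interval $\mathcal I$ of length $\tau$. If $\|J_{t,s}\|\le K$ for all $s\le t$ in $\mathcal I$, then for every $t_0\in\mathcal I$,*

$$\lambda_{\max}(D_{t_0})\le\frac{2\log K}\tau+\int_{\mathcal I}\|\dot D_t\|dt .$$

*Proof.* Suppose first that $t_0+\tau/2\in\mathcal I$. Let $v$ be a unit top eigenvector of $D_{t_0}$, and put $v_t=J_{t,t_0}v$. The quantity $q_t:=\frac d{dt}\log|v_t|=v_t^\top D_tv_t/|v_t|^2$ satisfies

$$\dot q_t=\frac{v_t^\top\dot D_tv_t}{|v_t|^2}+2\Big(\frac{|D_tv_t|^2}{|v_t|^2}-q_t^2\Big)\ge-\|\dot D_t\|.$$

Therefore $\log K\ge\log|v_{t_0+\tau/2}|\ge\frac\tau2\big(\lambda_{\max}(D_{t_0})-\int_{\mathcal I}\|\dot D\|\big)$.

Otherwise $t_0-\tau/2\in\mathcal I$. In this case apply the same argument to $v_s=J_{t_0,t_0-s}^\top v$, which solves $\dot v_s=D_{t_0-s}v_s$. ∎

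**Proposition 11.** *Let $D_t(w)$ be symmetric and absolutely continuous in $t$, with $J_{\max}(T)\le K$ and $K\ge e$. Put $\mathcal E:=\int_0^T\mathbb E_w\|\dot D_t(w)\|^2dt$. For every admissible $H$ and all $s\le t\le T$,*

$$\log\|\Psi_{t,s}\|\le4\log K+5\,(K\mathcal E\log^2K)^{1/5}\,T^{4/5}.$$

*Proof.* The bound increases with $T$ and $\mathcal E$, so it suffices to treat $[s,t]=[0,T]$. Write $\ell=\log K$ and split $[0,T]$ into $n$ intervals $\mathcal I$ of length $\tau=T/n$. Let $\mathcal E_{\mathcal I}$ be the contribution of $\mathcal I$ to $\mathcal E$.

Define $E_{\mathcal I}=\{w:\int_{\mathcal I}\|\dot D_t(w)\|dt>\ell/\tau\}$. The Markov and Cauchy–Schwarz inequalities give $\rho(E_{\mathcal I})\le\tau^3\mathcal E_{\mathcal I}/\ell^2$. Outside $E_{\mathcal I}$, Lemma 10 gives $D_t\preceq(3\ell/\tau)I$ throughout $\mathcal I$.

By Lemma 9, the propagator across $\mathcal I$ has log-norm at most $4\ell+K\tau^4\mathcal E_{\mathcal I}/\ell^2$. Summing over the intervals,

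$$\log\|\Psi_{T,0}\|\le4\ell n+\frac{K\mathcal ET^4}{\ell^2n^4}.$$

Take $n=1+\lfloor(K\mathcal ET^4/\ell^3)^{1/5}\rfloor$. ∎

### 4.2 From the Propagator to Finite Width

The next statement is a version of [5, (1.11)]. It uses the deterministic propagator on $L^2(\rho_0)$, so it turns both Theorem 1 and Proposition 11 into PoC bounds. In this subsection, constants depend only on $C_{\rm reg}$.

**Proposition 12.** *For a regular instance, let $N\ge1$ be an upper bound on $T$, on $J_{\max}(T)$ and on $\sup_{s\le t\le T}\|\Psi_{t,s}\|$. Then $\mathbb E\,\mathrm{Err}_m(T)\le CdN^{22}/m$.*

*Proof.* Write $\mathbb E_i$ for the average over $i\le m$, and set

$$\delta_t=f_{\hat\rho^m_t}-f_{\rho_t^{\rm MF}},\qquad\Delta_t(i)=\hat\xi_t(w_i)-\xi_t(w_i),\qquad\zeta_t=\mathbb E_i\phi(\xi_t(w_i))-f_{\rho_t^{\rm MF}} .$$

Define the operators $\hat k(t,s)=\mathbb E_i[G_tJ_{t,s}G_s^*](w_i)$ and $k=\mathbb E\hat k$. The two sampling errors we need are

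$$\zeta^*=\sup_{t\le T}\|\zeta_t\|,\qquad\chi=\sup_{t\le T}\int_0^t\|(\hat k-k)(t,s)\|_{\rm HS}\,ds .$$

Both $\zeta_t$ and $\hat k-k$ are averages of independent centered vectors in a Hilbert space. The derivative of $\phi(\xi_t(w))$ in $t$ is $O(1)$. The operator $G_tJ_{t,s}G_s^*$ and its derivative in $t$ have rank at most $d$ and norm $O(N)$. Bound each supremum over $t$ by the initial value plus the integral of the derivative. Minkowski's inequality then gives

$$\mathbb E(\zeta^*)^2\le CN^2/m,\qquad\mathbb E\chi^2\le CdN^6/m.\tag{4.1}$$

Let $W_t=\sup_{s\le t}\max(\|\delta_s\|,\max_i|\Delta_s(i)|)$. Taylor expansion of (1.1) and of $\phi$ gives

$$\dot\Delta_t(i)=D_t(w_i)\Delta_t(i)-G_t(w_i)^*\delta_t+O(W_t^2),\qquad\delta_t=\zeta_t+\mathbb E_iG_t(w_i)\Delta_t(i)+O(W_t^2).$$

By Duhamel's formula,

$$\Delta_t(i)=-\int_0^tJ_{t,s}(w_i)G_s(w_i)^*\delta_s\,ds+O(N^2W_t^2).\tag{4.2}$$

Consequently $g_t:=\delta_t+\int_0^tk(t,s)\delta_sds$ satisfies $\|g_t\|\le\zeta^*+\chi W_t+CN^2W_t^2$.

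To recover $\delta$ from $g$, put $U_t(w)=-\int_0^tJ_{t,s}(w)G_s(w)^*\delta_sds$. Then

$$\delta_t=g_t+\mathbb E_{w\sim\rho_0}G_t(w)U_t(w),\qquad\dot U_t=(D_t-H_t)U_t-G_t^*g_t,\qquad U_0=0 .$$

It follows that $\|\delta_t\|\le CN^2\sup_{s\le t}\|g_s\|$. Together with (4.2), this gives, for some $C_1\ge1$,

$$W_t\le C_1N^4\big(\zeta^*+\chi W_t+N^2W_t^2\big).$$

Consider the event that $\chi\le1/(4C_1N^4)$ and $\zeta^*\le1/(16C_1^2N^{10})$. On this event, $W_t\le1/(4C_1N^6)$ implies $W_t\le2C_1N^4\zeta^*\le1/(8C_1N^6)$. Since $W$ is continuous and $W_0\le\zeta^*$, we conclude that $W_T\le2C_1N^4\zeta^*$.

By (4.1), the complementary event has probability at most $CdN^{22}/m$. Both losses are nonincreasing, so there we may use $\|\delta_t\|\le2\|r_0\|+\|\zeta_0\|$. Taking expectations completes the proof. ∎

*Proof of Theorem 2(1).* Along the flow,

$$\tfrac12\tfrac d{dt}\|r_t\|^2=-\mathbb E_w|\dot\xi_t(w)|^2,\qquad\|\dot r_t\|^2\le C\,\mathbb E_w|\dot\xi_t(w)|^2 .$$

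The matrix $D_t(w)$ is symmetric and satisfies $\|\dot D_t(w)\|\le C(\|\dot r_t\|+|\dot\xi_t(w)|)$. Therefore

$$\mathcal E\le C\int_0^T\mathbb E_w|\dot\xi_t|^2dt\le C\|r_0\|^2\le C,$$

uniformly in $T$. Rescale time by a constant to make $H$ admissible. Proposition 11 then allows us to take $\log N\le CK^{1/5}T^{4/5}\log^{2/5}K$ in Proposition 12. ∎

## 5 Counterexamples

We now prove Theorem 2(2). The mechanism comes from [5, Proposition 7]: two groups of neurons have opposite oscillating curvatures and share a rank-one interaction. We must generate these oscillations by gradient flow, as many times as a bounded loss permits. To prescribe the features we define the activation separately on distant intervals, a device also used in [12].

Fix $e\le K\le T$ and set

$$A=\tfrac12\log K-\tfrac14,\quad\eta=\tfrac12\Big(\frac KT\Big)^{1/5},\quad p=\frac\eta K,\quad h=\frac AK,\quad\varepsilon=\frac{p\eta^3}A,\quad S=\frac{\eta T}{16A}.$$

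Then $A\ge\frac14$, $p<\frac14$, $h<1/\pi$ and $\varepsilon\le1$. Moreover,

$$Ap\eta^3S=\frac1{512},\qquad\varepsilon S\le\frac1{32},\qquad p\eta^3\ge\frac1{16T},\qquad S\ge\frac{K^{1/5}T^{4/5}}{16\log K}.\tag{5.1}$$

We use the rescaled time $s=\eta t/(16A)\in[0,S]$, and primes on functions of time denote $d/ds$. All constants in this section are absolute.

### 5.1 A Linear Amplifier

**Lemma 13.** *Let $\tilde h\in[h/2,h]$, and let $v_\pm>0$ solve*

$$v_\pm'=(\pm A\cos s-\tilde h)v_\pm+\tilde hv_\mp.\tag{5.2}$$

*Then $\log(v_+v_-)$ is nondecreasing. It increases by at least an absolute constant $c>0$ on every interval $\mathcal I=[2\pi k-\frac\pi2,2\pi k+\frac\pi2]$.*

*Proof.* With $q=\log(v_+/v_-)$, we have

$$(\log v_+v_-)'=2\tilde h(\cosh q-1),\qquad q'=2A\cos s-2\tilde h\sinh q .$$

Let $g$ be the increase over $\mathcal I$. We may assume $g\le1/400$. Since $|\sinh q|\le(\cosh q-1)+\sqrt{2(\cosh q-1)}$ and $\pi\tilde h\le1$, Cauchy–Schwarz gives

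$$\int_{\mathcal I}2\tilde h|\sinh q|\le g+2\sqrt g\le\tfrac18 .$$

Hence $|q(s)-q(2\pi k)-2A\sin s|\le\frac18$ on $\mathcal I$.

Choose the endpoint of $\mathcal I$ at which $\sin s$ has the sign of $q(2\pi k)$. Within distance $(8A)^{-1/2}<\pi/2$ of that endpoint we have $2A|\sin s|\ge2A-\frac18$, so $|q|\ge2A-\frac14\ge\frac14$. There,

$$\cosh q-1=\tfrac12e^{|q|}(1-e^{-|q|})^2\ge cK .$$

It follows that $g\ge c\,hK/\sqrt A=c\sqrt A\ge c/2$. ∎

### 5.2 The Network

The law $\rho_0$ has four atoms $w_+,w_-,w_{\mathsf s},w_{\mathsf o}\in\mathbb R^2$, with masses $p,\ p,\ \frac12,\ \frac12-2p$. We describe a neuron of type $a$ by local coordinates $w=w_a+\eta(z,u)$.

Fix $\psi_0\in C_c^\infty(\mathbb R)$ with $\psi_0(v)=1-\sqrt{1-2v}$ for $|v|\le\frac14$, and put $\psi(z)=\psi_0(\varepsilon z)/\varepsilon$. Then $(1-\varepsilon\psi)\psi'=1$ whenever $|\varepsilon z|\le\frac14$.

The distribution $\mathcal D$ is uniform on sixteen points. The table gives the output of a single neuron on each of them. The first three rows occur once for each sign, and all outputs not listed are zero.

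| Points | Outputs | Labels |
|---|---|---|
| drive | type $\pm$: $\eta^3\psi(z)/A$ | $1$ |
| three cosines | type $\pm$: $\eta^3\cos\theta$ for $\theta=z,\ z+u,\ z-u$ | $\pm1,\ \mp\frac12,\ \mp\frac12$ |
| three sines | type $\pm$: $\eta^3\sin\theta$ for the same $\theta$ | $0,\ 0,\ 0$ |
| coupling | type $+$: $\eta u$; type $-$: $-\eta u$ | $0$ |
| seed | type $+$: $\eta^3u/A$; type $\mathsf s$: $1$ | $\frac12$ |

**Realization by one activation.** Fix sixteen distinct inputs $x_j$ with norms in $[\frac12,1]$, each parallel to $(1,0)$, $(1,1)$, $(1,-1)$ or $(0,1)$ as the table requires. Every output then has the form $g_{a,j}(x_j^\top(w-w_a))$. Here $|g_{a,j}(0)|\le1$, and the first three derivatives of $g_{a,j}$ are bounded by an absolute constant.

For $R\ge1$, choose the atoms so that the 64 numbers $b_{a,j}=x_j^\top w_a$ are more than $4R$ apart. A generic choice makes them distinct, and a dilation then separates them. Let $\chi$ be a fixed smooth cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define

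$$\sigma(v)=\sum_{a,j}\chi\Big(\frac{v-b_{a,j}}R\Big)g_{a,j}(v-b_{a,j}).$$

Since $|g_{a,j}|\le CR$ on $[-2R,2R]$, the first three derivatives of $\sigma$ are bounded independently of $R$, $T$ and $K$. The instance is therefore regular with an absolute constant.

Whatever the masses of the four atoms, the initial residual has norm at most $2$. So all neurons move at speed at most $C$. Taking $R=2CT$ ensures that the table is valid up to time $T$, both for the mean-field flow and for every finite network.

**Equations of motion.** If $\phi_j$ is a neuron's output on $x_j$, then (1.1) becomes

$$(z,u)'=\frac A{\eta^3}\sum_j\big(y_j-f(x_j)\big)\nabla_{z,u}\phi_j .$$

Neurons of the same type move together. Let $\varrho_\pm p$ be the fraction of neurons of type $\pm$, and let $\frac12-\zeta$ be the fraction of type $\mathsf s$.

The labels of the trigonometric points contribute the velocity $\pm A\nabla[\cos z\,(1-\cos u)]$. The network outputs on those points contribute $-A\varrho_\pm p\eta^3\nabla\sum_\theta\cos(\theta-\theta_\pm)$, where $\theta_\pm$ is the value of $\theta$ at the current position of the group. This second field vanishes at that position. Since $Ap/\eta=h$, we obtain

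$$z_\pm'=\big(1-\varepsilon\varrho_\pm\psi(z_\pm)\big)\psi'(z_\pm)\mp A\sin z_\pm(1-\cos u_\pm),\tag{5.3}$$

$$u_\pm'=\pm A\cos z_\pm\sin u_\pm-h\varrho_\pm u_\pm+h\varrho_\mp u_\mp+\mathbf 1_{\{\pm=+\}}(\zeta-\varepsilon\varrho_+u_+).\tag{5.4}$$

All coordinates start at zero. Types $\mathsf s$ and $\mathsf o$ do not move.

### 5.3 Proof of Theorem 2(2)

*Individual neurons are stable.* In the mean-field flow $\varrho_\pm=1$ and $\zeta=0$, so $u_\pm=0$ and $z_\pm=s$. Differentiate the velocity with the residual held fixed. In rescaled time, the local Hessian of type $\pm$ is

$$\operatorname{diag}\Big(\frac\varepsilon{1-2\varepsilon s}+3Ap\eta^3,\ \ \pm A\cos s+2Ap\eta^3\Big).$$

The other two types have local Hessian zero. By (5.1), the integral of either entry over any subinterval of $[0,S]$ is at most $2A+\frac12=\log K$. Hence $J_{\max}(T)\le K$.

*A small error keeps the finite network in the linear regime.* Put

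$$\beta=\frac{4\sqrt{\mathrm{Err}_m(T)}}{p\eta^3},$$

and suppose that $\beta\le1/T$. Each pair of a cosine point and its sine point gives

$$|\varrho_\pm e^{i\theta_\pm(s)}-e^{is}|\le\beta\qquad(0\le s\le S).$$

Thus $|\varrho_\pm-1|\le\beta$, and in particular both types are present. By continuity, $|\theta_\pm-s|\le\arcsin\beta\le2\beta$ for each of the three angles. Therefore

$$|z_\pm-s|\le2\beta,\qquad|u_\pm|\le2\beta.\tag{5.5}$$

*In this regime the seed is amplified.* Write $\sin u=u\operatorname{sinc}u$, and regard (5.4) as a linear system with forcing $\zeta$. Replacing $(u,\zeta)$ by its negative if necessary, assume $\zeta>0$. The case $\zeta=0$ will not be needed.

Put $\tilde h=(1-\beta)h\ge h/2$. The off-diagonal coefficients of the system are at least $\tilde h$. By (5.5), $|\cos z_\pm\operatorname{sinc}u_\pm-\cos s|\le3\beta$. So the diagonal coefficients are at least

$$\pm A\cos s-\tilde h-\omega,\qquad\omega:=5A\beta+2\varepsilon .$$

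By (5.1) and $\beta\le1/T$, we have $\omega S\le1$. The comparison principle for cooperative linear systems now gives $u_\pm\ge e^{-1}v_\pm$ on $[0,S]$. Here $v(0)=0$, and $v$ solves (5.2) with $\zeta$ added to the equation for $v_+$.

For $s\le1$, variation of constants gives $v_+(s)\ge\zeta se^{-2A-1/2}=\zeta s/K$. A second application gives

$$v_-(1)\ge\frac{\tilde h\zeta}{2K^2}\ge\frac\zeta{16K^3}.$$

After time $1$, $v$ dominates the unforced solution with the same value at time $1$. Lemma 13 and (5.5) yield

$$2\beta\ge\max_\pm u_\pm(S)\ge cK^{-2}e^{cS}\zeta .$$

*Conclusion.* We have shown that $\beta\ge\min\{1/T,\ cK^{-2}e^{cS}|\zeta|\}$ for every sample of neurons. Using $p\eta^3\ge1/(16T)$ and $K\le T$, we get

$$\mathrm{Err}_m(T)\ge c\min\{T^{-4},\ T^{-6}e^{2cS}\zeta^2\}.$$

The variable $2m\zeta$ is a sum of $m$ independent uniform signs. By the Paley–Zygmund inequality [3], $\zeta^2\ge1/(16m)$ with probability at least $3/16$. Finally, (5.1) gives $S\ge T^{4/5}/(16\log T)$, so for $T\ge T_0$ the constant and the factor $T^{-6}$ are absorbed into the exponential. The last inequality in (5.1) then gives the stated exponent. ∎
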